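# Distributed PCA and k-Means Clustering: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Liang, Balcan and Kanchanapally that distributed PCA preserves the k-means cost of every set of centers, up to a fixed offset and a factor $1\pm\epsilon$. The proof compares a truncated SVD with two matrices on the line joining it to the matrix of assigned centers, and expands one square. Its only outside ingredient is the Eckart–Young theorem. Their companion theorem on subspaces follows from the same comparison with a different matrix. Both theorems are obtained at full strength, and the dimension required for clustering drops from $k+\lceil 50k/\epsilon^2\rceil$ to $\lceil 36k/\epsilon^2\rceil$.

## 1 Introduction

When high dimensional points are stored at many sites, reducing their dimension makes them cheaper to cluster. Liang, Balcan and Kanchanapally [6] do this by truncating the SVD twice, first at each site and then globally. Their main result is that $O(k/\epsilon^2)$ dimensions preserve the cost of any $k$ centers.

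Their proof adapts the centralized analysis of Feldman, Schmidt and Sohler [5]. It first shows that the original and the reduced data have close projections on every low dimensional subspace. It then splits the cost into parts inside and outside the span of the centers and bounds each part separately, using a weak triangle inequality for the inside part. This takes six lemmas and an intermediate theorem. The later analysis in [2], for a variant of the algorithm, follows the same route.

In this paper, we bypass the subspace theorem, the splitting and the triangle inequality. Recall why the residual of a least squares fit is orthogonal to the model: otherwise a small step along a line would improve the fit. A truncated SVD of rank $t$ is nearly optimal even among matrices of rank $t+k$, and these include the whole line through it and any matrix of rank $k$. Its residual is therefore nearly orthogonal to that line, and this is exactly what the clustering guarantee says. The complete proof consists of Appendices A and C.

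## 2 Background and Notations

**Distributed Clustering** Node $i$ holds a matrix $P_i$ whose rows are points of $\mathbf R^d$, and $P$ is obtained by stacking $P_1,\dots,P_n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a set $\mathbf x$ of $k$ centers, $\mathrm{cost}(A,\mathbf x)$ is the sum of the squared distances from the rows of $A$ to their nearest centers. Equivalently,

$$\mathrm{cost}(A,\mathbf x)=\min_C\|A-C\|^2, \tag{1}$$

where $C$ ranges over the matrices of the same size as $A$ whose rows all belong to $\mathbf x$. Every such $C$ has rank at most $k$.

**PCA** Let $s_1\ge s_2\ge\cdots$ be the squared singular values of $A$, padded with zeros. Let $A^{(t)}$ be its SVD truncated to the first $t$ terms, with ties broken arbitrarily. If $X$ has orthonormal columns spanning $L(X)$, we put $d^2(A,L(X))=\|A-AXX^T\|^2$.

**Fact 1** (Eckart–Young [4])**.** *If $\operatorname{rank}M\le r$, then $\|A-M\|^2\ge\sum_{i>r}s_i$. Equality holds for $M=A^{(r)}$.*

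## 3 Distributed PCA

Algorithm 1 restates the procedure of [6]. The eigenvectors of $B^TB$ are right singular vectors of $B$, so its output is $\hat P=B^{(t)}$.

> **Algorithm 1** Distributed PCA [6]
>
> *Local PCA.* Each node $i$ computes $P_i^{(t)}$ and broadcasts its $t$ leading singular values and right singular vectors. Let $B$ be the stack of $P_1^{(t)},\dots,P_n^{(t)}$.
>
> *Global PCA.* Each node $i$ recovers $B^TB$ from the broadcasts and projects the rows of $P_i^{(t)}$ on the span of the $t$ leading eigenvectors of $B^TB$.
>
> *Output.* The stack $\hat P$ of the projected matrices.

The first guarantee in [6] concerns subspaces. It is stated there for $t\ge j+\lceil 4j/\epsilon\rceil-1$, which implies the hypothesis below.

**Theorem 1.** *Suppose $\epsilon\in(0,1]$ and $t\ge 4j/\epsilon$. For every $X\in\mathbf R^{d\times j}$ with orthonormal columns,*

$$0\le\|PX\|^2-\|\hat PX\|^2\le\epsilon\, d^2(P,L(X))\quad\text{and}\quad 0\le\|PX-\hat PX\|^2\le\epsilon\, d^2(P,L(X)).$$

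We do not need this theorem for clustering, but it comes from the same lemma.

**Proof Sketch of Theorem 1** The lemma says that raising the rank from $t$ to $t+k$ gains at most a $k/t$ fraction of the error of any rank $k$ fit.

**Lemma 1.** *Let $1\le k\le t$, and let $A,C,M$ be matrices of the same size with $\operatorname{rank}C\le k$ and $\operatorname{rank}M\le t+k$. Then*

$$\|A-A^{(t)}\|^2\le\|A-M\|^2+\frac kt\,\|A-C\|^2 .$$

Taking $C=AXX^T$ and $M=A^{(t)}+(A-A^{(t)})XX^T$ bounds the error of one truncation, and the errors of the two rounds are then added. Appendix B has the details.

The idea behind Lemma 1 is known. Its one-line proof is the averaging of singular values used in [5] and by Cohen et al. [3]. Sohler and Woodruff [7] also base their dimension reduction on the property that $k$ more dimensions gain little. They exploit it by projecting on an enlarged subspace, splitting each distance and applying triangle inequalities. Our contribution is the direct passage from this property to the clustering cost, described next.

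## 4 Distributed Clustering

We now turn to the main theorem, stated in [6] for $t\ge k+\lceil 50k/\epsilon^2\rceil$.

**Theorem 2.** *Suppose $\epsilon\in(0,1]$ and $t\ge 36k/\epsilon^2$, and put $c_0=\|P-B\|^2+\|B-\hat P\|^2\ge 0$. For every set $\mathbf x$ of $k$ centers in $\mathbf R^d$,*

$$(1-\epsilon)\,\mathrm{cost}(P,\mathbf x)\le\mathrm{cost}(\hat P,\mathbf x)+c_0\le(1+\epsilon)\,\mathrm{cost}(P,\mathbf x).$$

Consider one truncation and one matrix $C$ of assigned centers. The true cost $\|A-C\|^2$ and its estimate $\|A-A^{(t)}\|^2+\|A^{(t)}-C\|^2$ differ by a single cross term. Lemma 1 with $M=A^{(t)}\pm\theta(A^{(t)}-C)$, for a small $\theta$, bounds this term from both sides. The bound holds for every assignment, so we need not track how the nearest center of a point changes. Applying it to both rounds proves the theorem; see Appendix C.

As in [6], approximate solutions carry over to the original data. If $\mathbf x$ is an $\alpha$-approximation for $\hat P$ and $\mathbf x^*$ is optimal for $P$, then

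$$(1-\epsilon)\,\mathrm{cost}(P,\mathbf x)\le\alpha\big(\mathrm{cost}(\hat P,\mathbf x^*)+c_0\big)\le\alpha(1+\epsilon)\,\mathrm{cost}(P,\mathbf x^*).$$

The communication bound in [6] comes from running the coreset algorithm of [1] on $\hat P$. That application is unchanged, and we do not repeat it.

Cohen et al. [3] give a short proof that $\lceil k/\epsilon\rceil$ principal components preserve the cost of every *partition*, with the centers recomputed as cluster means. Theorem 2 keeps the centers fixed, and this requires more dimensions. For example, let one node hold $\pm e_1,\dots,\pm e_{2t}$, and let the truncation erase the last $t$ coordinates. Take centers $\pm u$, where $u$ is a unit vector supported on the erased coordinates. The reduced cost is always $6t$, while the true cost $8t-4\sum_i|u_i|$ ranges from $8t-4\sqrt t$ to $8t-4$. Any offset independent of the centers therefore forces $\epsilon\ge(\sqrt t-1)/(4t)$, so the exponent of $\epsilon$ in Theorem 2 cannot be improved. We have not optimized the constant 36.

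## A Proof of Lemma 1

We have

$$\|A-A^{(t)}\|^2-\|A-M\|^2\;\le\;\sum_{i=t+1}^{t+k}s_i\;\le\;\frac kt\sum_{i=k+1}^{t+k}s_i\;\le\;\frac kt\,\|A-C\|^2 .$$

The outer inequalities follow from Fact 1. The middle one holds because the first sum consists of the $k$ smallest of the $t$ terms in the second. □

## B Proof of Theorem 1

Let $A$ be any matrix with $d$ columns, and let $R=A-A^{(t)}$. Apply Lemma 1 with $k=j$, $C=AXX^T$ and $M=A^{(t)}+RXX^T$. Since $\|A-M\|^2=\|R\|^2-\|RX\|^2$ and $j/t\le\epsilon/4$, we get

$$\|RX\|^2\le\frac\epsilon4\,d^2(A,L(X)). \tag{2}$$

The columns of $A^{(t)}$ and of $R$ are combinations of disjoint sets of left singular vectors. Hence, for every $Y$ with $d$ rows,

$$\|AY\|^2=\|A^{(t)}Y\|^2+\|RY\|^2. \tag{3}$$

Summing (3) over $A=P_1,\dots,P_n$ with $Y=I-XX^T$ gives $d^2(B,L(X))\le d^2(P,L(X))$. So (2), applied to the $P_i$ and to $B$, shows that

$$a=\|(P-B)X\|^2\quad\text{and}\quad b=\|(B-\hat P)X\|^2$$

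are both at most $\frac\epsilon4 d^2(P,L(X))$. Now (3) with $Y=X$ gives $\|PX\|^2-\|\hat PX\|^2=a+b$, which proves the first claim. The second follows from $\|PX-\hat PX\|^2\le 2a+2b$. □

## C Proof of Theorem 2

We first treat a single truncation.

**Lemma 2.** *Let $\theta\in(0,1)$, $t\ge k/\theta^2$ and $\rho=\frac{1+\theta}{1-\theta}$. For every matrix $A$ and every set $\mathbf x$ of $k$ centers,*

$$\rho^{-1}\,\mathrm{cost}(A,\mathbf x)\le\mathrm{cost}(A^{(t)},\mathbf x)+\|A-A^{(t)}\|^2\le\rho\,\mathrm{cost}(A,\mathbf x).$$

*Proof.* Let $C$ be any of the matrices in (1). Put $R=A-A^{(t)}$ and $N=A^{(t)}-C$, and let

$$F=\|A-C\|^2=\|R+N\|^2,\qquad G=\|R\|^2+\|N\|^2,$$

so that $F-G=2\langle R,N\rangle$. The two matrices $M=A^{(t)}\pm\theta N$ are linear combinations of $A^{(t)}$ and $C$, so they have rank at most $t+k$. Since $k/t\le\theta^2$, Lemma 1 gives

$$\|R\|^2\le\|R\mp\theta N\|^2+\theta^2F=\|R\|^2\mp\theta(F-G)+\theta^2\big(\|N\|^2+F\big).$$

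As $\|N\|^2\le G$, this yields $|F-G|\le\theta(F+G)$, which is equivalent to $\rho^{-1}F\le G\le\rho F$. Minimizing each of these three terms over $C$ proves the lemma. □

For the theorem, take $\theta=\epsilon/6$, $c_1=\|P-B\|^2$ and $c_2=\|B-\hat P\|^2$. Apply Lemma 2 to $B$, and then sum it over $P_1,\dots,P_n$. Since $\rho\ge1$ and $c_1\ge0$,

$$\begin{aligned}
\mathrm{cost}(\hat P,\mathbf x)+c_2+c_1&\le\rho\,\big(\mathrm{cost}(B,\mathbf x)+c_1\big)\le\rho^{2}\,\mathrm{cost}(P,\mathbf x),\\
\mathrm{cost}(\hat P,\mathbf x)+c_2+c_1&\ge\rho^{-1}\big(\mathrm{cost}(B,\mathbf x)+c_1\big)\ge\rho^{-2}\,\mathrm{cost}(P,\mathbf x).
\end{aligned}$$

Finally, $\rho^2=1+\frac{24\epsilon}{(6-\epsilon)^2}\le1+\epsilon$, and hence $\rho^{-2}\ge1-\epsilon$. □
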